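# Average-Case Polynomial-Time Sampling in Open-Universe Radar Models with Low Detection Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-universe models describe an unknown number of objects seen through unlabelled observations. This paper studies the standard example: a Poisson population of objects, of polynomially many types, each emitting a Poisson process of observations. We prove that the posterior can be sampled in polynomial time, to inverse-polynomial average error in total variation, under two conditions. The evidence must be drawn from the model, and each object must emit on average at most $\lambda$ observations, for a fixed $\lambda<1/e$. Nothing is assumed about the precision of the sensors or the overlap between objects. The proof shows that two independent posterior worlds differ only in components of logarithmic size, and constructs a Markov chain that exchanges such components efficiently. For worst-case evidence, sampling is intractable at every $\lambda>0$ unless NP = RP.

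## 1 Introduction

Open-universe languages such as BLOG were designed for problems in which neither the number of objects nor the source of each observation is known. Arora et al. (2010) gave a Gibbs sampler for these languages, motivated by the poor behaviour of earlier samplers on highly informative evidence. Their main example is a radar model, in which unknown aircraft produce unknown numbers of blips. They proved detailed balance and measured speedups, but did not bound the running time.

Whether this model admits efficient inference is not clear. Once an aircraft can produce three blips, explaining the data is a hypergraph covering problem. Precise sensors create large likelihood ratios, which defeat weak-dependence arguments. Overlapping aircraft can link all the blips into one connected problem, which defeats decomposition.

We show that a single number controls all of these difficulties on typical data. If the expected number of blips per aircraft is bounded by a constant below $1/e$, and the evidence comes from the model, then sampling takes time polynomial in the number of types, the expected number of aircraft and false alarms, and the inverse error. The sensor model is arbitrary. A constant fraction of the blips may come from aircraft with three or more blips, so the problem does not reduce to matching.

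The bound on the rate is a real restriction. It describes populations in which most objects go undetected, and it does not reach the rate of one used in the example of Arora et al. For larger constant rates we prove a conditional result, which reduces efficient sampling to a purely statistical property of the posterior.

Section 2 defines the models and states the main theorem. Section 3 discusses earlier work. Section 4 proves the structural result and describes the sampler, and Section 5 shows how to initialize it. Section 6 gives lower bounds for worst-case evidence and for large rates.

## 2 Radar Models and Partial Worlds

**Definition 1.** *A* radar model *has types $a=1,\dots,M$ with means $z_a>0$, a $\sigma$-finite measure space $\mathcal Y$, and nonnegative intensities $g_0,\dots,g_M$ on $\mathcal Y$ with finite integrals $\lambda_a=\int g_a$. The number of aircraft of type $a$ is Poisson$(z_a)$. Each such aircraft emits a Poisson process of blips with intensity $g_a$. False alarms form a Poisson process with intensity $g_0$, which may be zero. All these choices are independent. The evidence $y$ is the collection of all blips, without their sources.*

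*The model has* rate $\lambda$ *if $\lambda_a\le\lambda$ for all $a\ge1$. It has* size $n$ *if $n\ge\max\{2,\ M,\ \lambda_0+\sum_a z_a\}$.*

This is a cluster process in the sense of Neyman and Scott (1958).

**Example 1.** *A type may specify a wing type, a rotor length, and a position and velocity on a fine grid. A blip may record a time, a noisy position and a blade flash. Different types may have nearly equal intensities, disjoint ones, or any pattern of partial overlap.*

A *world* specifies the aircraft, their types and the source of every blip. An *$\varepsilon$-sampler* receives the model and evidence $y$ drawn from it, and outputs a world. The total variation distance between its output and the posterior, averaged over $y$, must be at most $\varepsilon$. We charge unit cost for real arithmetic, standard random draws, and evaluation of $g_a(b)$ and $\lambda_a$.

**Theorem 1.** *Fix $0<\lambda<1/e$. Radar models of rate $\lambda$ and size $n$ have an $\varepsilon$-sampler with running time $(n/\varepsilon)^{O(1)}$, for every $\varepsilon\in(0,1)$. The exponent depends only on $\lambda$.*

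We attach to each blip an independent uniform *stamp* in $[0,1]$. Stamps do not change the posterior, and they make the blip space non-atomic, so $y$ is almost surely a set. We discard points where all intensities vanish.

Integrals over finite sets of blips are written
$$\int F(A)\,dA=\sum_{j\ge0}\frac1{j!}\int F(\{b_1,\dots,b_j\})\,db_1\cdots db_j .$$
Counting subsets gives, for $F\ge0$,
$$\int\sum_{A\subseteq y}F(A,y\setminus A)\,dy=\iint F(A,A')\,dA\,dA'. \tag{1}$$

A world induces a partition $P$ of $y$. Its blocks are the blip sets of the detected aircraft, together with a singleton for each false alarm. These blocks form a Poisson process on nonempty finite sets, with intensity
$$w(C)=\sum_{a\ge1}z_ae^{-\lambda_a}\prod_{b\in C}g_a(b)\;+\;\begin{cases}g_0(b)&\text{if }C=\{b\},\\0&\text{otherwise.}\end{cases} \tag{2}$$
For a family $P$ of disjoint blocks, put $w(P)=\prod_{C\in P}w(C)$. Let $Z(A)$ be the sum of $w(P)$ over all partitions of $A$, so that $Z(A)>0$ and $Z(\emptyset)=1$. With $\nu=\int_{C\ne\emptyset}w(C)\,dC$, repeated use of (1) gives
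$$\mathbb E\,F(y,P)=e^{-\nu}\int\sum_{P}w(P)F(y,P)\,dy. \tag{3}$$
Thus $y$ has density $e^{-\nu}Z(y)$, and the posterior on partitions is $\mu(P)=w(P)/Z(y)$.

Partitions serve as our partial worlds. Given $P$, each block independently takes a source type with probability proportional to the corresponding term of (2). The undetected aircraft have independent Poisson$(z_ae^{-\lambda_a})$ counts. It therefore suffices to sample from $\mu$.

For disjoint $A$ and $A'$, let $Z^\circ(A,A')$ be the total weight of the partitions of $A\cup A'$ in which every block meets $A$. Define
$$K(A,A')=Z^\circ(A,A')/Z(A).$$
In particular, $K(\emptyset,\cdot)$ is the unit mass at $\emptyset$.

**Proposition 1.**

*(a) For disjoint $A,A'$, we have $Z(A\cup A')\ge Z(A)Z(A')$.*

*(b) For $x\ge0$, we have $\int K(A,A')\,x^{|A'|}\,dA'\le e^{\lambda x|A|}$.*

*(c) Suppose every $z_a\ge1/n$, and put $\Gamma=e^\lambda n$. For disjoint nonempty $D,U$, we have $w(D\cup U)\le\Gamma\,w(D)w(U)$.*

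*Proof.* For (a), keep only the partitions in which no block meets both sets.

For (b), Equation (2) gives $\int w(D\cup U)x^{|U|}dU\le e^{\lambda x}w(D)$ for nonempty $D$. A partition counted by $Z^\circ$ consists of a partition of $A$ and an extension $U$ of each of its blocks $D$. By (1), the extensions can be integrated separately, and there are at most $|A|$ of them.

For (c), keep only the terms of $w(D)w(U)$ in which the two types agree, and use $z_ae^{-\lambda_a}\ge1/\Gamma$. □

## 3 Related Work

### 3.1 Gibbs and Birth–Death Sampling

Milch and Russell (2006) developed MCMC over partial worlds. Arora et al. (2010) added Gibbs updates for variables that change the dependency structure, and used birth and death moves for number variables. The *collapsed Gibbs sampler* works directly on partitions: it removes a uniformly chosen blip and reinserts it according to its conditional distribution. It is familiar from mixture models (Neal, 2000) and has been adapted to Neyman–Scott processes (Wang et al., 2024). Vo and Vo (2026) give a recent Gibbs sampler for multi-object posteriors.

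### 3.2 Running-Time Guarantees

Oh et al. (2009) proved a polynomial bound for single-scan data association with a known number of targets. That problem is a weighted matching problem, to which the method of Jerrum and Sinclair (1989) applies. For Gaussian mixtures, Tosh and Dasgupta (2014) proved lower bounds for Gibbs sampling. Mou et al. (2019) gave a polynomial sampler for a tempered posterior with two symmetric components. Planted matchings in graphs and hypergraphs have been analysed for particular random ensembles (Moharrami et al., 2021; Adomaityte et al., 2022). We know of no earlier polynomial guarantee that allows arbitrary intensities and an unbounded number of observations per object.

Our proof borrows several ideas. Exchanging components between two independent samples appears in Jerrum and Sinclair (1989) and van den Berg (1993). Building a large move through auxiliary states is the principle of worm algorithms (Prokof'ev & Svistunov, 2001). Weak Poincaré inequalities (Röckner & Wang, 2001) were combined with annealing by Huang et al. (2025), and annealing by adding data is standard (Chopin, 2002). The new ingredients are a bound on the components that holds for every sensor model, and locally computable weights for the auxiliary states.

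## 4 Sampling by Local Exchanges

### 4.1 Two Posterior Worlds

Draw $y$ from the model, and draw $P$ and $P'$ independently from $\mu$. Join two blips if they share a block of $P$ or of $P'$. We call the connected components of this graph the *components* of the pair. For a fixed integer $k\ge1$, let $\delta(y)$ be the conditional probability that some component has more than $k$ blips.

**Proposition 2.** *If $\lambda<1/e$, then $\mathbb E\,\delta(y)\le(n/\lambda)(e\lambda)^k$.*

*Proof.* Put $\theta=1/(e\lambda)>1$. By Markov's inequality it suffices to show that $\mathbb E\sum_B\theta^{|B|}\le n/\lambda$, where $B$ ranges over the components.

The triple $(y,P,P')$ has density $e^{-\nu}w(P)w(P')/Z(y)$. A set $B$ is a component exactly when both partitions split along $B$ and their restrictions $Q,Q'$ form a connected pair. The partitions of $y'=y\setminus B$ are unconstrained, and contribute $Z(y')^2$. Proposition 1(a) gives
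$$\frac{Z(y')^2}{Z(B\cup y')}\le\frac{Z(y')}{Z(B)}.$$
Since $e^{-\nu}\int Z(y')\,dy'=1$, Equation (1) yields
$$\mathbb E\sum_B\theta^{|B|}\le\int\theta^{|B|}\sum_{(Q,Q')\text{ connected}}\frac{w(Q)w(Q')}{Z(B)}\,dB. \tag{4}$$

We divide $B$ into layers. Let $A_0$ be a block of $Q$; summing over its choice can only increase the bound. For even $t$, let $A_{t+1}$ consist of the blips not yet reached that share a $Q'$-block with a blip of $A_t$. For odd $t$, use $Q$ instead. The layers exhaust $B$, and are eventually empty.

By induction, $A_0\cup\dots\cup A_{t-1}$ is a union of blocks of the partition used at step $t$. Hence the blocks used at step $t$ partition $A_t\cup A_{t+1}$, and each meets $A_t$. Every block of $Q$ or $Q'$, except the root block, is used at exactly one step. The pairs with given layers therefore have total weight at most
$$w(A_0)\prod_tZ^\circ(A_t,A_{t+1}).$$
Also $Z(B)\ge\prod_tZ(A_t)$. By (1), the contribution to (4) of pairs whose layers after $A_T$ are empty is at most
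$$\int w(A_0)\theta^{|A_0|}\prod_{t<T}K(A_t,A_{t+1})\,\theta^{|A_{t+1}|}\;dA_0\cdots dA_T ,$$
where $A_0\neq\emptyset$ and we have used $K(A_T,\emptyset)=1$.

Since $\lambda\theta e=1$, Proposition 1(b) gives
$$\int K(A,A')\,\theta^{|A'|}e^{|A'|}\,dA'\le e^{|A|}.$$
Insert the factor $e^{|A_T|}\ge1$ and integrate out $A_T,\dots,A_1$ in turn. What remains is
$$\int_{C\ne\emptyset}w(C)\lambda^{-|C|}\,dC\le\frac{\lambda_0}{\lambda}+e\sum_az_a\le\frac n\lambda .$$
Letting $T\to\infty$ completes the proof. □

The likelihood ratios may be enormous, but each layer is divided by its own normalizing constant. This is why the precision of the sensors does not enter the bound.

### 4.2 The Draft Sampler

Proposition 2 suggests moves that repartition $k=O(\log n)$ blips. Searching over all such sets would take $n^{\Theta(\log n)}$ time. Our sampler instead builds a replacement one blip at a time, while leaving the current partition intact.

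**Definition 2.** *Let $\mu(P)>0$. A* draft *for $P$ is a family $R$ of disjoint nonempty subsets of $y$, with $w(R)>0$, whose union $S(R)$ has at most $k$ blips. We require $S(R)$ to be connected when blips sharing a block of $R$ or of $P$ are joined. The empty family is also a draft. The state $(P,R)$ has weight*
$$\pi(P,R)=\mu(P)\,\frac{w(R)}{Z(S(R))}. \tag{5}$$

The second factor is the posterior probability that $R$ would have if $S(R)$ were the only evidence.

**Definition 3.** *Two states are* neighbours *in either of the following cases.*

- *They have the same $P$, and one draft is obtained from the other by deleting one blip. A block that becomes empty is dropped.*
- *They differ by a* swap. *This applies when $S(R)$ is the union of a nonempty subfamily $Q\subseteq P$, and maps $(P,R)$ to $((P\setminus Q)\cup R,\;Q)$.*

A swap is its own inverse and preserves $\pi$. Write $m=|y|$, and assume $m\ge1$ since otherwise there is nothing to sample. Each state has at most $m(m+1)+1\le3m^2$ neighbours. The sampler is given in Figure 1.

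> 1. Start from $(P,\emptyset)$.
> 2. Perform the following step once, and then repeat it until the draft is empty.
>    - (a) Propose each neighbour with probability $1/(6m^2)$. With the remaining probability, stay put.
>    - (b) Accept a proposed move from $u$ to $v$ with probability $\min\{1,\pi(v)/\pi(u)\}$.
> 3. Return the current partition.

Figure 1: One round of the draft sampler.

The unknown constant $Z(y)$ cancels from the acceptance ratio. For $|S|\le k$ and any $b\in S$, the recursion $Z(S)=\sum_{C\ni b}w(C)Z(S\setminus C)$ computes $Z(S)$. A step therefore costs $3^k\,\mathrm{poly}(m,M)$ operations.

A round observes a reversible chain at its returns to the empty drafts. Its kernel $T$ is thus reversible with respect to $\mu$, and has holding probability at least $1/2$. By Kac's return-time formula, a round started from $\mu$ has expected length at most
$$\Xi(y)=\sum_{(P,R)}\pi(P,R).$$
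We first bound this quantity.

**Proposition 3.** *At any rate $\lambda$, we have $\mathbb E\,\Xi(y)\le\bar\Xi:=1+2ne^{\lambda(2k+1)}$.*

*Proof.* Empty drafts contribute one. For a nonempty draft, write $S=S(R)$, let $Q$ be the family of blocks of $P$ meeting $S$, and let $B$ be their union. Put $x=e^{-2\lambda}$. We integrate out the other blocks of $P$ using (1) and (3). The contribution of nonempty drafts is then at most
$$x^{-k}\int\sum_{Q,R}x^{|S|}\,\frac{w(Q)w(R)}{Z(S)}\,dB .$$

Form layers as in Proposition 2, with $R$ in place of $Q'$. Odd layers lie in $S$. For even $t$, put $A_t'=A_t\cap S$. The blocks of $R$ used at an even step partition $A_t'\cup A_{t+1}$, and each meets $A'_t$. Moreover,
$$Z(S)\ge\prod_{t\text{ even}}Z(A'_t)\prod_{t\text{ odd}}Z(A_t).$$
For given layers and subsets $A'_t$, the summed integrand is therefore at most
$$w(A_0)\prod_{t\text{ even}}x^{|A'_t|+|A_{t+1}|}K(A'_t,A_{t+1})\prod_{t\text{ odd}}K(A_t,A_{t+1}).$$
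Proposition 1(b) gives the two bounds
$$\int K(A,U)\,2^{|U|}\,dU\le e^{2\lambda|A|},$$
$$\sum_{A'\subseteq A}x^{|A'|}\int K(A',U)\,x^{|U|}e^{2\lambda|U|}\,dU\le(1+xe^\lambda)^{|A|}\le2^{|A|}.$$
As before, truncate the number of layers and integrate backwards, now applying these bounds alternately. What remains is $\int_{C\neq\emptyset} w(C)2^{|C|}dC\le2e^\lambda n$. □

Next we show that rounds make progress. For a function $F$ on partitions, let $\mathcal E_T(F)=\langle F,(I-T)F\rangle_\mu$ and $\operatorname{osc}F=\max F-\min F$.

**Proposition 4.** *Suppose every $z_a\ge1/n$. For every $y$ and $F$,*
$$\operatorname{Var}_\mu F\le36\,m^6\,\Gamma\;\mathcal E_T(F)+\delta(y)(\operatorname{osc}F)^2 .$$

*Proof.* We may assume $k\le m$. Throughout, $y$ is fixed and $P,P'$ are independent draws from $\mu$. For a component $B$, let $P^B$ and $P'^B$ result from exchanging the two partitions on $B$. Such exchanges preserve both $\mu(P)\mu(P')$ and the set of components.

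Order the components using a fixed order on the blips, and turn $P$ into $P'$ one component at a time. There are at most $m$ components. The Cauchy–Schwarz inequality and the exchange symmetry give
$$\operatorname{Var}_\mu F=\tfrac12\mathbb E\big(F(P)-F(P')\big)^2\le\tfrac m2H+\delta(y)(\operatorname{osc}F)^2, \tag{6}$$
where
$$H=\mathbb E\sum_{B:\,|B|\le k}\big(F(P)-F(P^B)\big)^2 .$$

*Paths.* To each triple $(P,P',B)$ with $|B|\le k$, assign the mass $\mu(P)\mu(P')$ and a *growth path* from $(P,\emptyset)$ to $(P,P'|_B)$. This path adds the blocks of $P'|_B$ one after another, one blip at a time. Each block after the first starts with a blip that shares a $P$-block with a blip already added. Such a blip exists because $B$ is connected. All choices are made by the fixed order, and every intermediate family is a draft.

After the growth path, perform a swap to reach $(P^B,P|_B)$. Then follow the growth path of $(P^B,P'^B,B)$ backwards. This leads from $(P,\emptyset)$ to $(P^B,\emptyset)$ in at most $3m$ steps.

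*Congestion.* Suppose a growth path visits $(P,R)$ with $R\ne\emptyset$, and write $S=S(R)$. Then $P'$ contains every block of $R$ except possibly one block $D$, and it contains a block $D\cup U$ with $U\subseteq y\setminus S$. For a given $D$, this event has probability
$$\frac{w(R\setminus\{D\})}{Z(y)}\sum_{U\subseteq y\setminus S}w(D\cup U)\,Z\big(y\setminus(S\cup U)\big).$$
For any $A\subseteq y$, the sum $\sum_{\emptyset\ne U\subseteq A}w(U)Z(A\setminus U)$ counts each partition of $A$ once per block, so it is at most $mZ(A)$. By parts (c) and (a) of Proposition 1, the probability is therefore at most
$$(1+m\Gamma)\,\frac{w(R)\,Z(y\setminus S)}{Z(y)}\le2m\Gamma\,\frac{w(R)}{Z(S)} .$$
There are at most $m$ choices of $D$, and $B$ is determined by $P$, $P'$ and $R$. Hence the growth paths visiting $(P,R)$ have total mass at most $2m^2\Gamma\,\pi(P,R)$.

It follows that the growth paths through an edge $\{u,v\}$ have mass at most $2m^2\Gamma\min\{\pi(u),\pi(v)\}$. This includes edges at an empty draft, whose two endpoints have equal weight. By symmetry, the reversed growth paths carry the same mass as the forward ones. A swap edge is entered from one of its two endpoints, which again have equal weight. Thus the full paths load each edge with mass at most $4m^2\Gamma\min\{\pi(u),\pi(v)\}$.

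*Conclusion.* Extend $F$ to all states by taking its expected value at the first visit to an empty draft. Use zero on states that cannot reach one. This extension is harmonic at nonempty drafts, so summation by parts gives
$$\mathcal E_T(F)=\frac1{6m^2}\sum_{\{u,v\}}\min\{\pi(u),\pi(v)\}\,\big(F(u)-F(v)\big)^2,$$
where the sum is over pairs of neighbours. Applying Cauchy–Schwarz along each path gives
$$H\le3m\cdot4m^2\Gamma\cdot6m^2\,\mathcal E_T(F).$$
Substituting this in (6) proves the claim. □

## 5 Initialization

The error term in Proposition 4 is harmless only if the starting distribution has polynomially bounded density with respect to $\mu$. We obtain such starts by introducing the blips in the order of their stamps.

The blips with stamp at most $t$ are themselves the evidence of a radar model, which we call the *$t$-model*. Its blip space is $\mathcal Y\times[0,t]$, and its weights are given by (2) with $t\lambda_a$ in place of $\lambda_a$. It still has rate $\lambda$ and size $n$. The evidence is thus typical at every stage, and Section 4 applies throughout.

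Given $k$ and $\varepsilon$, set
$$\bar m=\lceil(1+\lambda)n/\varepsilon\rceil,\qquad J=\lceil(1+\lambda)\bar m^2/\varepsilon\rceil,\qquad W=6\bar m\Gamma,$$
$$\Lambda=36\bar m^6\Gamma,\qquad s=\lceil2\Lambda\log(JW/\varepsilon)\rceil,\qquad L=\lceil sWJ\bar\Xi/\varepsilon\rceil .$$
The complete algorithm is given in Figure 2.

> 1. Stamp the blips. If there are more than $\bar m$, or two stamps lie in the same interval $((j-1)/J,\,j/J]$, stop with an arbitrary output.
> 2. Start with the empty partition. For $j=1,\dots,J$:
>    - (a) If a blip has its stamp in the $j$th interval, add it as a singleton.
>    - (b) Run $s$ rounds of Figure 1 for the $(j/J)$-model. If they exceed $L$ steps in total, discard the draft and end the stage.
> 3. Complete the final partition to a world as in Section 2.

Figure 2: Sampling with sequential initialization.

**Theorem 2.** *Fix any $\lambda>0$. There is a constant $c>0$ with the following property. Consider a radar model of rate $\lambda$ and size $n$, with every $z_a\ge1/n$. Let $\varepsilon\in(0,1)$, and suppose $k$ is such that*
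$$\mathbb E\,\delta\le c\,(\varepsilon/n)^{10}$$
*in the $t$-model for every $t\in(0,1]$. Then Figure 2 is a $5\varepsilon$-sampler with running time $e^{O(k)}(n/\varepsilon)^{O(1)}$. All constants depend only on $\lambda$.*

*Proof.* There are at most $JL$ steps, which gives the running time. The expected number of blips is at most $(1+\lambda)n$, so Step 1 stops with probability at most $2\varepsilon$. Fix stamped evidence on which it does not stop. Use the subscript $j$ for the $(j/J)$-model.

Suppose stage $j$ receives an exact sample $P$ from $\mu_{j-1}$, and adds a blip $b$. The density of the result with respect to $\mu_j$ is
$$\frac{w_{j-1}(P)}{w_j(P)}\cdot\frac{Z_j(y_j)}{w_j(\{b\})\,Z_{j-1}(y_{j-1})}.$$
On each block we have $w_j\le w_{j-1}\le e^{\lambda/J}w_j$. The first factor is therefore at most $e$, and $Z_j(y_{j-1})\le Z_{j-1}(y_{j-1})$. In a partition of $y_j$, the blip $b$ is either alone or attached to one of at most $\bar m$ blocks. Proposition 1(c) then gives
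$$Z_j(y_j)\le(1+\bar m\Gamma)\,w_j(\{b\})\,Z_j(y_{j-1}).$$
Hence the density is at most $W$. The same bound holds if no blip is added.

Ignore the step limit for the moment. The density after $i$ rounds is $f_i=T^if_0$, which takes values in $[0,W]$. Let $v_i=\operatorname{Var}_{\mu_j}f_i$. The spectrum of $T$ is nonnegative, so Proposition 4 gives
$$v_{i+1}\le v_i-\mathcal E_T(f_i)\le v_i-\frac{v_i-\delta(y_j)W^2}{\Lambda}.$$
Thus $v_s\le W^2\big(e^{-s/\Lambda}+\delta(y_j)\big)$.

Since $f_i\le W$, the $s$ rounds take at most $sW\,\Xi(y_j)$ steps in expectation. With the step limit restored, the total variation error of the stage is at most
$$We^{-s/(2\Lambda)}+W\sqrt{\delta(y_j)}+\frac{sW\,\Xi(y_j)}{L}. \tag{7}$$

Markov kernels do not increase total variation distance, so the final error is at most the sum of (7) over $j$. We now average over the evidence and the stamps. Each $y_j$ is distributed according to its own model. The first terms sum to at most $\varepsilon$ by the choice of $s$, and the third terms sum to at most $\varepsilon$ by Proposition 3. Since $JW=O(n^4/\varepsilon^4)$, Jensen's inequality bounds the sum of the second terms by $\varepsilon$ when $c$ is small enough. □

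*Proof of Theorem 1.* Delete the types with $z_a<\varepsilon/n$. They occur with probability at most $\varepsilon$, so the joint law of evidence and world changes by at most $\varepsilon$ in total variation. A $5\varepsilon$-sampler for the reduced model is therefore a $7\varepsilon$-sampler for the original one. It may act arbitrarily on evidence that is impossible in the reduced model.

The reduced model has size $n'=n/\varepsilon$, and all its means are at least $1/n'$. By Proposition 2, the hypothesis of Theorem 2 holds with $k=O(\log(n/\varepsilon))$. Rescaling $\varepsilon$ completes the proof. □

The same argument gives a weaker guarantee for the ordinary sampler.

**Corollary 1.** *Under the assumptions of Theorem 1, the draft rounds in this algorithm can be replaced by collapsed Gibbs updates. The result is an $\varepsilon$-sampler with running time $(n/\varepsilon)^{O(\log(n/\varepsilon))}$.*

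*Proof.* We bound $H$ in (6) using different paths, again with $k\le m$. Both $P$ and $P^B$ lead to the same partition when the blips of $B$ are detached one at a time into singletons.

By Proposition 1(c), each detachment multiplies $\mu$ by at least $1/\Gamma$, and has Gibbs transition probability at least $1/(m(1+m\Gamma))$. A given transition lies on the paths of at most $(m+1)^kk^k$ pairs $(B,P)$. Hence $H$ is at most $(2m\Gamma)^{O(k)}$ times the Dirichlet form of the Gibbs kernel.

That kernel is an average of projections, so its spectrum is nonnegative. The proof of Theorem 2 now applies with $\Lambda=(2\bar m\Gamma)^{O(k)}$ and no step limit. □

## 6 Lower Bounds

We first show that Theorem 1 needs an assumption on the evidence.

**Proposition 5.** *Fix any $\lambda>0$. Unless NP = RP, no algorithm polynomial in $n$ and $|y|$ samples the posterior to within total variation $1/4$ for every radar model of rate $\lambda$ and every feasible $y$.*

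*Proof.* Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than one (Alimonti & Kann, 2000).

Given a cubic graph with $M$ vertices, let the types be its vertices and let $\mathcal Y$ be its edge set. Take $z_a=1/M$ and $g_0=0$. Let $g_a$ equal $\lambda/3$ on the edges at $a$, and zero elsewhere. The evidence is one blip on each edge.

A partition with a type assigned to each of its $r$ blocks has posterior weight either zero or proportional to $(e^{-\lambda}/M)^r$. When the weight is positive, the types form a vertex cover. At most $2^{3M/2}5^M\le15^M$ typed partitions have positive weight: choose an endpoint for each edge, and then a partition of the edges assigned to each vertex. One of them has $r=\tau$, the minimum cover size.

For fixed $\eta>0$, the posterior probability that $r\ge\tau+\eta M$ is thus at most $15^MM^{-\eta M}=o(1)$. Since $\tau\ge M/2$, a sampler would find a cover of size at most $(1+2\eta)\tau$ with probability at least $3/4-o(1)$. □

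Some bound on the rate is also needed, under a standard cryptographic assumption. In *learning parity with noise*, one receives a uniform matrix $A\in\mathbb F_2^{q\times r}$ and the vector $v=Ax+\xi$, and must find $x$. Here $x$ is uniform, and the entries of $\xi$ are independent Bernoulli$(1/8)$ variables. We take $q=r^2$.

**Proposition 6.** *Fix $\gamma>0$. Suppose radar models of size $n$ and rate $n^\gamma$ have a polynomial-time $1/4$-sampler. Then learning parity with noise can be solved in polynomial time with probability at least $3/4-o(1)$.*

*Proof.* Let $\mathcal Y=\{1,\dots,q\}$ and $u=r^{10}$. Introduce types with counts $N_i$, $E_j$ and $G_j$, for $i\le r$ and $j\le q$. Give them means $r$, $\frac12\log\frac43$ and $u$, respectively. Choose the intensities so that the number of blips in cell $j$ is Poisson with mean $u^2S_j$, where
$$S_j=\sum_iA_{ji}N_i+E_j+2G_j .$$
This model has size $n$ and rate $n^\gamma$ when $n$ is a sufficiently large power of $r$.

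The parities of the $N_i$ are within $o(1)$ of jointly uniform, and each $E_j$ is odd with probability $1/8$. So $S\bmod2$ has the law of $v$, up to $o(1)$.

With probability $1-o(1)$, all the sums $\sum_iA_{ji}N_i+E_j$ are $O(r^2)$. Shifting a Poisson$(u)$ variable by this much changes its law by $O(r^2/\sqrt u)=o(1/q)$. We can therefore simulate the evidence from $v$, with total variation error $o(1)$, by setting $S_j=v_j+2G_j'$ for fresh Poisson$(u)$ variables $G'_j$.

By Chebyshev's inequality, dividing the blip counts by $u^2$ and rounding recovers every $S_j$ with probability $1-o(1)$. Run the sampler, and let $x'$ be the parity vector of the counts $N_i$ in its output. The evidence and output have a joint law within $1/4+o(1)$ of that of the evidence and true world. Hence $Ax'$ differs from $v$ in at most $q/4$ places with probability at least $3/4-o(1)$. By a union bound, with probability $1-o(1)$ only $x$ has this property. □

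## 7 Conclusions

For radar models with polynomially many types and a fixed rate below $1/e$, posterior sampling is tractable on evidence drawn from the model, whatever the precision of the sensors or the overlap between objects. The same models are intractable on worst-case evidence unless NP = RP. At any constant rate, and with type means bounded below by $1/n$, it suffices that two posterior worlds differ only in logarithmic components, with high enough probability, at every stage of adding the evidence.

We have not shown that $1/e$ is optimal. The gap between this constant and the polynomially large rates of Proposition 6 remains open, as does the question of whether ordinary Gibbs updates suffice for polynomial time.
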